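\documentclass{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{R}\mathrm{P}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}

\title[A parity proof of a Poincar\'e-Bendixson theorem]{A parity proof of the Poincar\'e-Bendixson theorem for switched Bebutov shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the following theorem of J.~Bochi and I.D.~Morris: in a switched Bebutov shift with values in a compact subset of the $2$-sphere or the projective plane, the initial point of a recurrent trajectory is also the initial point of a preperiodic trajectory, which can be taken constant if the recurrent trajectory is injective. The proof rests on a parity count for the crossings of a small annulus. The only topological fact behind this count is that two paths in a disc with linked endpoints on the boundary must meet.
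\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and motivation}

Given real $d\times d$ matrices $A_1,\ldots,A_N$, the associated \emph{linear switched system} consists of the absolutely continuous solutions of
\[
\dot x(t)=\sum_{i=1}^N u_i(t)A_ix(t)\quad\text{a.e.},
\]
where the switching law $(u_1,\ldots,u_N)$ is measurable, non-negative and sums to $1$. Shorten, Wirth, Mason, Wulff and King asked in \cite{SWMWK} whether all solutions must decay at a uniform exponential rate as soon as those with periodic switching laws tend to zero. Bochi and Morris \cite{BM} proved that this is so for $d\leq 3$. The decisive step in their work is a Poincar\'e-Bendixson theorem for certain families of curves on the sphere or projective plane, called \emph{switched Bebutov shifts}. That theorem is the subject of this article.

The classical Poincar\'e-Bendixson argument follows the returns of an orbit to a transverse arc. Versions of the theorem without differentiability were obtained for flows by Seibert and Tulley \cite{ST} and H\'ajek \cite{Ha}, for semiflows by Ciesielski \cite{Ci}, and for axiomatically defined spaces of solutions by Filippov \cite{Fi}. As is explained in \cite{BM}, these results need the dynamics to be defined on an open set, whereas the curves of a Bebutov shift may occupy an arbitrary compact set.

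Bochi and Morris do without a transverse arc by showing that an injective recurrent curve makes some short journey, approximately, in both directions. In the limit the two journeys form a small closed trajectory. They find the reversed journey by means of a proposition about a Jordan curve and three discs \cite[Proposition 2.10]{BM}, proved by approximating the configuration with a polygonal plane graph, applying Euler's formula, and comparing the oriented faces of three graphs. We know of no other proof of their theorem.

We keep their strategy of producing small closed trajectories, and also their device for lifting recurrence from the projective plane. What changes is the source of the reversed journey. We surround the recurrent point by an annulus and observe that the outward and inward crossings of this annulus interlace, for a reason of parity. A monotone sequence of outward crossings therefore squeezes a sequence of inward crossings to the same limiting endpoints. No approximation, graph theory or orientation of faces is needed, and we do not invoke the Jordan curve theorem. We also shorten the dynamical part of the proof by working in the eventual image of the shift, where trajectories can be joined without regard to timing.

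The individual tools are old. The parity count is the familiar one for the arches of a meander (for background see \cite{DGG,LZ}). Cutting an irregular curve at its crossings of an annulus is common in probability (see for example \cite{AB}), and the alternation of such crossings is well known for interfaces in planar percolation. Our one lemma on intersecting paths is classical, and we reproduce its derivation from Brouwer's fixed point theorem given by Maehara \cite{Ma}.

The theorem is stated and proved in \S\ref{se:main}. In \S\ref{se:app} we comment on its applications and note a weakening of the recurrence hypothesis for injective trajectories on the sphere.

\section{The Poincar\'e-Bendixson theorem for switched Bebutov shifts}\label{se:main}

\subsection{Definitions and statements}\label{ss:statements}

Let $Z$ be a compact metrisable space. We give $C([0,\infty),Z)$ the topology of uniform convergence on compact intervals, and write $(\sigma^s\phi)(t)\coloneqq\phi(s+t)$ for $s\geq0$.

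\begin{definition}[{\cite[Definitions 2.1 and 2.3]{BM}}]
A set $\X\subseteq C([0,\infty),Z)$ is a \emph{$Z$-valued switched Bebutov shift} if:
\begin{enumerate}[(i)]
\item $\X$ is compact;
\item $\sigma^s\X\subseteq\X$ for all $s\geq 0$;
\item whenever $\phi_1,\phi_2\in\X$ agree at a time $\tau>0$, the function equal to $\phi_1$ on $[0,\tau]$ and to $\phi_2$ on $[\tau,\infty)$ lies in $\X$.\footnote{In \cite[Definition 2.3]{BM} the second piece is misprinted as $\phi_2(\tau)$ for $\phi_2(t)$. We give the axiom as it is used there.}
\end{enumerate}
\end{definition}

A function $\phi$ is \emph{recurrent} if $\sigma^{\tau_n}\phi\to\phi$ for some sequence $\tau_n\to\infty$, and \emph{preperiodic} if some $\sigma^s\phi$ is periodic, constants being counted as periodic. We denote by $\omega(\phi)$ the closed set of accumulation points of $\phi(t)$ as $t\to\infty$. Our aim is to prove:

\begin{theorem}[Bochi and Morris {\cite[Theorem 2.4]{BM}}]\label{th:main}
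Suppose that the compact space $Z$ is homeomorphic to a subset of $S^2$ or of $\RP^2$, and that $\phi$ is a recurrent element of a $Z$-valued switched Bebutov shift $\X$. Then $\X$ contains a preperiodic function $\chi$ with $\chi(0)=\phi(0)$. If $\phi$ is injective, then $\X$ contains the constant function with value $\phi(0)$.
\end{theorem}

The non-injective case amounts to repeating a loop. The injective case will follow from a statement about a single curve, which takes the place of \cite[Theorem 2.8]{BM}. Let $d$ be the angle metric on $S^2$. Given $x\in S^2$ and $R\in(0,1)$, we put
\[
D\coloneqq\{z: d(z,x)\leq R\},\qquad E\coloneqq\{z: d(z,x)\geq R/2\},\qquad A\coloneqq D\cap E.
\]
Thus $D$ and $E$ are closed discs, and $A$ is an annulus with inner circle $\partial E$ and outer circle $\partial D$.

\begin{theorem}\label{th:reverse}
Let $\phi\colon[0,\infty)\to S^2$ be continuous and injective, let $x\coloneqq\phi(0)$ and let $R\in(0,1)$. Suppose that $x\in\omega(\phi)$ and that $\phi(t)\notin D$ for arbitrarily large $t$. Then there are points $a\in\partial E$, $b\in\partial D$ and intervals $[u_n,v_n]$, $[u'_n,v'_n]$, all mapped into $A$ by $\phi$, such that $u_n,u_n'\to\infty$ and
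\[
\phi(u_n)\to a,\qquad \phi(v_n)\to b,\qquad \phi(u'_n)\to b,\qquad \phi(v'_n)\to a.
\]
\end{theorem}

The hypotheses of Theorem~\ref{th:reverse} remain in force until the end of \S\ref{ss:reverse}. They imply that $\phi$ lies outside each of $D$ and $E$ at arbitrarily large times, so we may set $t_0\coloneqq0$ and, for $k\geq1$,
\[
t_k\coloneqq
\begin{cases}
\inf\{t>t_{k-1}:\phi(t)\notin D\}&\text{if $k$ is odd,}\\
\inf\{t>t_{k-1}:\phi(t)\notin E\}&\text{if $k$ is even.}
\end{cases}
\]
Then $\phi(t_k)$ lies on one boundary circle of $A$. Let $s_k$ be the last time before $t_k$ at which $\phi$ lies on the other. At some times just after $t_{k-1}$ the curve is strictly beyond that other circle, so $t_{k-1}<s_k<t_k$. By continuity $t_k\to\infty$.

The \emph{crossings} $\gamma_k\coloneqq\phi([s_k,t_k])$ lie in $A$, and are pairwise disjoint since $\phi$ is injective. Let $a_k\in\partial E$ and $b_k\in\partial D$ be the endpoints of $\gamma_k$. The crossing runs outward, from $a_k$ to $b_k$, when $k$ is odd, and inward when $k$ is even. By construction,
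\begin{equation}\label{eq:arches}
\phi|_{[s_k,t_{k+1}]}\text{ is a path }
\begin{cases}
\text{in $E$ from $a_k$ to $a_{k+1}$}&\text{if $k$ is odd,}\\
\text{in $D$ from $b_k$ to $b_{k+1}$}&\text{if $k$ is even.}
\end{cases}
\end{equation}
The key fact is that an inward crossing lies between any two outward ones:

\begin{proposition}\label{pr:alternate}
If $i$ and $j$ are distinct and odd, then each of the two arcs of $\partial D$ between $b_i$ and $b_j$ contains a point $b_k$ with $k$ even.
\end{proposition}

We prove Proposition~\ref{pr:alternate} in \S\ref{ss:plane}, deduce Theorem~\ref{th:reverse} in \S\ref{ss:reverse}, and obtain Theorem~\ref{th:main} in \S\ref{ss:main}.

\subsection{Some plane topology}\label{ss:plane}

\subsubsection{Linked pairs}

Two disjoint pairs of points on a circle are \emph{linked} if each of the two arcs between the points of one pair contains a point of the other. In the following lemma the paths need not be simple, and may touch the boundary.

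\begin{lemma}\label{le:meet}
If two paths in a closed disc have linked pairs of endpoints on the boundary, then they intersect.
\end{lemma}

\begin{proof}[Proof, after \cite{Ma}]
Up to a homeomorphism the paths are $h,v\colon[-1,1]\to[-1,1]^2$, with $h_1(\pm1)=\pm1$ and $v_2(\pm1)=\pm1$. If they are disjoint, then
\[
F(s,t)\coloneqq\frac{\big(v_1(t)-h_1(s),\;h_2(s)-v_2(t)\big)}{\|h(s)-v(t)\|_\infty}
\]
maps the square continuously into its boundary. But $sF_1(s,t)\leq0$ when $|s|=1$, and $tF_2(s,t)\leq0$ when $|t|=1$. So $F$ has no fixed point, contrary to Brouwer's theorem.
\end{proof}

\begin{lemma}\label{le:transfer}
Let $i,j,k,l$ be distinct. If $\{a_i,a_j\}$ and $\{a_k,a_l\}$ are not linked in $\partial E$, then $\{b_i,b_j\}$ and $\{b_k,b_l\}$ are not linked in $\partial D$.
\end{lemma}

\begin{proof}
Identify the closed ball of radius $R/2$ about $x$ with a Euclidean disc. The chords $[a_i,a_j]$ and $[a_k,a_l]$ are disjoint, and meet $A$ only at their endpoints. Hence $\gamma_i\cup[a_i,a_j]\cup\gamma_j$ and $\gamma_k\cup[a_k,a_l]\cup\gamma_l$ are disjoint paths in $D$, and Lemma~\ref{le:meet} applies.
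\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:alternate}}

Fix an even $m>\max(i,j)$. Since $\phi$ is injective, there is $\eta\in(0,R/2)$ such that $d(\phi(t),x)>\eta$ on $[t_1,t_m]$. Since $x\in\omega(\phi)$, there is a first time $T>t_1$ with $d(\phi(T),x)=\eta$. We have $T>t_m$ and $\phi(T)\notin E$, so $t_n<T<t_{n+1}$ for some even $n\geq m$. Divide $b_1,\ldots,b_n$ into pairs in two ways:
\begin{gather}
\{b_1,b_2\},\ \{b_3,b_4\},\ \ldots,\ \{b_{n-1},b_n\};\label{eq:first}\\
\{b_2,b_3\},\ \{b_4,b_5\},\ \ldots,\ \{b_n,b_1\}.\label{eq:second}
\end{gather}

No two pairs in \eqref{eq:first} are linked. Indeed, the paths \eqref{eq:arches} with $k$ odd are pairwise disjoint and lie in $E$, so this follows from Lemmas~\ref{le:meet} and~\ref{le:transfer}.

No two pairs in \eqref{eq:second} are linked either. The paths \eqref{eq:arches} with $k<n$ even are pairwise disjoint, lie in $D$, and join all of these pairs but the last. To join $b_n$ to $b_1$ in $D$, follow $\phi|_{[s_n,T]}$, then the radius from $\phi(T)$ to $x$, then $\phi|_{[0,t_1]}$. This path misses the others, because they are traced at times in $(t_1,s_n)$, when $d(\phi(t),x)>\eta$. Lemma~\ref{le:meet} now gives the assertion.

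Label the points $b_1,\ldots,b_n$ with the numbers $1,\ldots,n$ in the order of their positions around $\partial D$. Consider a pair in either list. It is linked with no other pair of its list, so the points lying strictly to one side of it are paired among themselves, and are even in number. The two labels of the pair therefore have opposite parity. This applies to $\{b_k,b_{k+1}\}$ for every $k<n$, so the points $b_k$ with $k$ odd have labels of one parity, and those with $k$ even have labels of the other. Thus the two kinds of point alternate around $\partial D$, and the proposition follows.\qed

\subsection{Proof of Theorem~\ref{th:reverse}}\label{ss:reverse}

Take a coordinate $\theta\in[0,1)$ around $\partial D$. The points $b_k$ with $k$ odd are distinct, so they contain a sequence along which $\theta$ is strictly monotone. By Proposition~\ref{pr:alternate} we can insert a point $b_k$ with $k$ even between each two consecutive terms. This gives indices $k_1,k_2,\ldots$, alternately odd and even, for which $\theta(b_{k_n})$ is strictly monotone. In particular $k_n\to\infty$, and $b_{k_n}$ converges to some $b\in\partial D$.

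The sequence $a_{k_n}$ converges too. Otherwise it would visit two disjoint arcs $U,V\subset\partial E$ infinitely often, and we could find four of its terms lying successively in $U,V,U,V$. The pair in $U$ is not linked with the pair in $V$, but the corresponding pairs on $\partial D$ are linked, by monotonicity. This contradicts Lemma~\ref{le:transfer}.

Let $a\coloneqq\lim a_{k_n}$. The intervals $[s_{k_n},t_{k_n}]$ with $k_n$ odd serve as the first sequence in the theorem, and those with $k_n$ even serve as the second.\qed

\subsection{Proof of Theorem~\ref{th:main}}\label{ss:main}

The switching axiom joins two trajectories only if they reach the same point at the same time. This restriction disappears on the eventual image
\[
\Y\coloneqq\bigcap_{s\geq0}\sigma^s\X\subseteq\X.
\]
If $L>0$ and $\alpha(L)=\beta(0)$, we write $\alpha*_L\beta$ for the function equal to $\alpha(t)$ for $t\leq L$ and to $\beta(t-L)$ for $t\geq L$.

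\begin{lemma}\label{le:join}
Let $\X$ be a switched Bebutov shift, let $\alpha,\beta\in\Y$ and let $L>0$.
\begin{enumerate}[(a)]
\item\label{it:limits} The set $\Y$ is compact and shift-invariant. For every $\phi\in\X$, it contains all accumulation points of $\sigma^t\phi$ as $t\to\infty$.
\item\label{it:join} If $\alpha(L)=\beta(0)$, then $\alpha*_L\beta\in\Y$.
\item\label{it:loop} If $\alpha(L)=\alpha(0)$, then the $L$-periodic extension of $\alpha|_{[0,L]}$ lies in $\Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part \eqref{it:limits} holds because the sets $\sigma^s\X$ are compact and shift-invariant, and $\sigma^t\phi\in\sigma^s\X$ for $t\geq s$. For \eqref{it:join}, given $s\geq0$ choose $\alpha',\beta'\in\X$ with $\sigma^s\alpha'=\alpha$ and $\sigma^{s+L}\beta'=\beta$. These agree at time $s+L$, and switching from $\alpha'$ to $\beta'$ at that time gives an element of $\X$ whose image under $\sigma^s$ is $\alpha*_L\beta$. For \eqref{it:loop}, the functions $\alpha_1\coloneqq\alpha$ and $\alpha_{n+1}\coloneqq\alpha*_L\alpha_n$ lie in $\Y$ by \eqref{it:join}, and converge to the periodic extension.
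\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} when $\phi$ is not injective]
By recurrence $\phi\in\Y$. If $\phi(s)=\phi(t)$ with $s<t$, then the periodic extension $\psi$ of $(\sigma^s\phi)|_{[0,t-s]}$ lies in $\Y$, and we take $\chi\coloneqq\phi*_t\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} when $\phi$ is injective]
We may assume that $Z\subseteq M$, where $M$ is $S^2$ or $\RP^2$. Let $\pi\colon S^2\to M$ be the identity or the antipodal quotient map respectively. Choose a continuous $\hat\phi$ with $\pi\circ\hat\phi=\phi$, and put $x\coloneqq\hat\phi(0)$. The curve $\hat\phi$ is injective because $\phi$ is.

We first check that $x\in\omega(\hat\phi)$. Take $\tau_n\to\infty$ with $\sigma^{\tau_n}\phi\to\phi$. If $\hat\phi(\tau_n)$ does not accumulate at $x$, then $M=\RP^2$ and $\hat\phi(\tau_n)\to-x$. The lift of a path depends continuously on the path and on the initial point of the lift, so $\sigma^{\tau_n}\hat\phi\to-\hat\phi$. Hence $-\hat\phi(t)\in\omega(\hat\phi)$ for every $t$. Taking $t=\tau_n$ and letting $n\to\infty$ gives $x\in\omega(\hat\phi)$ in this case also.

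It now suffices to find, for each $R\in(0,1)$, an element of $\X$ with all its values in $\pi(D)$. Indeed, as $R\to0$ these elements converge uniformly to the constant $\phi(0)$, which then lies in $\X$ by compactness.

Fix $R$. If $\hat\phi$ eventually remains in $D$, then a shift of $\phi$ has the required property. Otherwise, apply Theorem~\ref{th:reverse} to $\hat\phi$. Passing to a subsequence and using Lemma~\ref{le:join}\eqref{it:limits}, we may assume that
\begin{alignat*}{2}
\sigma^{u_n}\phi&\to\alpha\in\Y,&\qquad v_n-u_n&\to L\in[0,\infty],\\
\sigma^{u'_n}\phi&\to\beta\in\Y,&\qquad v'_n-u'_n&\to L'\in[0,\infty].
\end{alignat*}
Then $\alpha([0,L))$ and $\beta([0,L'))$ lie in $\pi(A)$, so we are done if $L$ or $L'$ is infinite. If both are finite, locally uniform convergence gives
\[
\alpha(0)=\pi(a)=\beta(L'),\qquad \alpha(L)=\pi(b)=\beta(0).
\]
As $\pi$ is injective on $D$ we have $\pi(a)\neq\pi(b)$, so $L,L'>0$. The function $\alpha*_L\beta\in\Y$ stays in $\pi(A)$ during $[0,L+L']$, and returns to its initial point at time $L+L'$. By Lemma~\ref{le:join}\eqref{it:loop}, repeating this loop gives an element of $\X$ with all its values in $\pi(D)$. This completes the proof.
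\end{proof}

\section{Applications and generalisations}\label{se:app}

The applications in \cite[\S3]{BM} include a Poincar\'e-Bendixson theorem for continuous semiflows on compact subsets of $S^2$ and $\RP^2$, and the stability criterion for real linear switched systems of dimension at most three mentioned in the introduction. They depend on the plane topology of \cite{BM} only through Theorem~\ref{th:main}, so the proof above can be substituted with no change to their derivations.

In the injective case we used recurrence only to establish that $x\in\omega(\hat\phi)$. On the sphere, where $\hat\phi=\phi$, it is therefore enough for the curve to return arbitrarily close to its initial point at arbitrarily large times. The same proof thus gives:

\begin{corollary}
Let $\X$ be a switched Bebutov shift with values in a compact subset of $S^2$. If $\phi\in\X$ is injective and $\phi(0)\in\omega(\phi)$, then $\X$ contains the constant function with value $\phi(0)$.
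\end{corollary}

\end{document}
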